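# A counting proof that odd cycle inequalities give the Chvátal–Gomory closure of the McCormick relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** Bonami, Günlük and Linderoth proved that, for every simple graph, the Chvátal–Gomory closure of the McCormick relaxation of the Boolean Quadric Polytope is obtained by adding the odd cycle inequalities. We give a short proof that uses only linear programming duality and a count of nonzero coefficients. The count yields both the cycles and the half-integrality of the multipliers. It shows directly that each Chvátal–Gomory cut is implied by the relaxation together with at most one odd cycle inequality.

**Keywords** Boolean Quadric Polytope · Chvátal–Gomory closure · Odd cycle inequalities

**Mathematics Subject Classification** 90C10 · 90C20 · 90C57

## 1 Introduction and preliminaries

Let $G=(N,E)$ be a finite simple graph. Its Boolean Quadric Polytope [16] is

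$$\mathrm{BQP}:=\mathbf{conv}\left\{(x,X)\in\{0,1\}^{N}\times\{0,1\}^{E}\mid X_{ij}=x_ix_j\ \ \forall\{i,j\}\in E\right\}.$$

Inequalities valid for BQP also hold for the products $X_{ij}=x_ix_j$ of continuous variables in $[0,1]$, which makes them useful in nonconvex quadratic programming [4,6]. This note concerns the inequalities obtained by one round of rounding from the standard linear relaxation of BQP.

### 1.1 The McCormick relaxation

We write every constraint in the form $s\ge 0$, with $s$ an affine function of $(x,X)$, and identify the constraint with $s$. The *coefficients* of an affine function are those of the variables, and do not include the constant term.

The McCormick relaxation [13], denoted here by $P$, is defined by

$$
\begin{array}{llll}
\text{the bounds} & x_i\ge0, & 1-x_i\ge 0 & \forall i\in N,\\
\text{the $A$-pairs} & X_{ij}\ge 0, & 1-x_i-x_j+X_{ij}\ge 0 & \forall \{i,j\}\in E,\\
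\text{the $B$-pairs} & x_i-X_{ij}\ge 0,\quad & x_j-X_{ij}\ge 0 & \forall \{i,j\}\in E.
\end{array}
$$

The $A$-pair of an edge bounds $X_{ij}$ from below, and the $B$-pair bounds it from above. The bounds on $x_i$ are redundant unless $i$ is isolated. The polytope $P$ is called $\mathrm{BQP}^{LP}$ in [4].

### 1.2 Chvátal–Gomory cuts

Take a nonnegative combination $\sum_s\alpha_s s$ of the constraints that has integer coefficients, and let $h$ be the function obtained by rounding its constant term down. The inequality $h\ge0$ is a *Chvátal–Gomory (CG) cut*. It is a *0-½ cut* [8] if the multipliers can be taken in $\{0,\frac12\}$. The only properties of a CG cut that we need are that

$$h \text{ has integer coefficients and an integer constant term, and } h>-1 \text{ on } P. \tag{1}$$

The *CG closure* and the *0-½ closure* consist of the points of $P$ that satisfy all cuts of the respective kind. We call a cut *nontrivial* if some point of $P$ violates it. Other cuts have no effect on the closures. Following [4], a cut is *dominated* if it is a positive combination of a different cut and an inequality valid for $P$.

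### 1.3 Odd cycle inequalities

A *labeled cycle* $C$ is a simple cycle of $G$ whose edges are partitioned into two sets $E^A$ and $E^B$. It is *odd* if $|E^A|$ is odd. Adding the $A$-pairs of the edges in $E^A$ and the $B$-pairs of the edges in $E^B$ gives the function

$$L_C:=\sum_{\{i,j\}\in E^A}(1-x_i-x_j+2X_{ij})+\sum_{\{i,j\}\in E^B}(x_i+x_j-2X_{ij}).$$

Clearly $L_C\ge0$ on $P$, and the constant term of $L_C$ is $|E^A|$. All coefficients of $L_C$ are even, because each node of $C$ meets two of its edges. If $C$ is odd, rounding down the constant term of $\frac12L_C$ therefore produces the 0-½ cut

$$\tfrac12(L_C-1)\ge 0. \tag{2}$$

This is Padberg's *odd cycle inequality* [16], derived as in [4, Eq. (15)]. It corresponds to a cycle inequality for the cut polytope [3] under the map of De Simone [9].

### 1.4 Earlier proofs

Boros, Crama and Hammer [5] determined the CG closure of $P$ for complete graphs, where triangles suffice, and related it to the odd cycle inequalities of signed graphs. Bonami, Günlük and Linderoth [4, Theorems 2 and 3] proved that the odd cycle inequalities give the closure for every graph.

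The proof in [4] has two parts. First, three lemmas normalize the multipliers of a 0-½ cut by case analysis, and the remaining support is decomposed into cycles. Second, general CG cuts are reduced to 0-½ cuts by showing that every basis has a half-integral inverse. This part follows [5], and it relies on Padberg's block decomposition of the bases [16] and on a result about almost totally unimodular matrices [15].

One can also deduce the description of the closure from the complete case, using [9] and Barahona's projection theorem [2]; see [4, Sect. 3.4]. That route takes both the complete case and the projection theorem as given.

### 1.5 Our contribution

The theorem is that of [4], and our contribution is its proof. We treat an arbitrary CG cut in a single step. Only one pair per edge is needed to derive the cut, and a pair has exactly four nonzero coefficients, or two per constraint. On the other hand, a variable that occurs in a constraint with a fractional multiplier must occur in at least two such constraints. For a basic dual solution these two counts must be equal, which leaves only disjoint cycles with multipliers $\frac12$.

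The whole argument consists of Lemma 1 and Theorem 1 below. It needs no normalization of 0-½ cuts, no determinants, and no earlier result on BQP or the cut polytope. Section 2.3 gives the sources of its ingredients.

## 2 The Chvátal–Gomory closure of the McCormick relaxation

We call a set of constraints *independent* if their coefficient vectors are linearly independent. The one outside result that we use is the existence of a basic optimal dual solution [17, Chap. 7], in the following form.

**LP duality.** *Let $S$ be a finite set of affine functions, and suppose that the affine function $h$ attains a minimum value $m$ subject to $s\ge0$ for all $s\in S$. Then $h-m=\sum_{s\in S}\lambda_s s$ identically, for some $\lambda\ge0$ whose support is independent.*

### 2.1 Fractional multipliers

We first describe the combinations with integer coefficients in which every multiplier is fractional.

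**Lemma 1** *Let $F$ be an independent set of constraints of $P$ that does not meet both the $A$-pair and the $B$-pair of any edge. Suppose that $f=\sum_{s\in F}\mu_s s$ has integer coefficients, where $0<\mu_s<1$ for all $s\in F$. Then*

$$f=\tfrac12\,(L_{C_1}+\dots+L_{C_q})$$

*for some node-disjoint labeled cycles $C_1,\dots,C_q$, with $q\geq 0$.*

*Proof* Every nonzero coefficient of a constraint is $\pm1$, and no $\mu_s$ is an integer. Hence a variable that occurs in one member of $F$ occurs in at least two. Applied to the variables $X_{ij}$, this shows that $F$ consists of complete pairs, at most one per edge, and some number $b$ of bounds.

A pair has four nonzero coefficients ($1+3$ or $2+2$) and a bound has one, so the members of $F$ have $2|F|-b$ in total. If $k$ variables occur in $F$, then $|F|\le k$ by independence, and so

$$2|F|\ \le\ 2k\ \le\ 2|F|-b .$$

Thus $b=0$, and each of the $k$ variables occurs exactly twice. Since $x_i$ occurs once in each pair belonging to an edge at $i$, the edges whose pairs lie in $F$ form node-disjoint cycles $C_1,\dots,C_q$. Labeling each edge by the type of its pair, we obtain

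$$f-\tfrac12\,(L_{C_1}+\dots+L_{C_q})=\sum_{s\in F}\left(\mu_s-\tfrac12\right)s .$$

The coefficients on the left are integers. Each coefficient on the right is a sum of at most two terms of absolute value less than $\frac12$. So all of these coefficients vanish, and independence gives $\mu_s=\frac12$ for every $s\in F$. □

### 2.2 Dominance by an odd cycle inequality

We now apply Lemma 1 to the fractional part of a basic dual solution.

**Theorem 1** *For every nontrivial CG cut $h\ge0$ of $P$, there is an odd labeled cycle $C$ such that $h\ge\frac12(L_C-1)$ on $P$.*

*Proof* Let $\theta:=-\min_P h$. By (1) and nontriviality, $0<\theta<1$.

Let $S$ consist of the bounds and one pair for each edge: the $A$-pair if the coefficient of $X_{ij}$ in $h$ is nonnegative, and the $B$-pair otherwise. The minimum of $h$ subject to $S$ is still $-\theta$. Indeed, given a point satisfying $S$, lower $X_{ij}$ to $\max\{0,x_i+x_j-1\}$ in the first case and raise it to $\min\{x_i,x_j\}$ in the second. This does not increase $h$. The new point lies in $P$, because $\max\{0,x_i+x_j-1\}\le\min\{x_i,x_j\}$ for $x\in[0,1]^N$.

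By LP duality, $h+\theta=\sum_{s\in S}\lambda_s s$ for some $\lambda\ge 0$ with independent support. Separating integer and fractional parts, write

$$h+\theta=\sum_{s\in S}\lfloor\lambda_s\rfloor\, s+f,\qquad f:=\sum_{s\in S}\big(\lambda_s-\lfloor\lambda_s\rfloor\big)\,s. \tag{3}$$

By (1) and (3), $f$ has integer coefficients, and its constant term is congruent to $\theta$ modulo $1$. Lemma 1, with $F=\{s\in S\mid \lambda_s\notin\mathbb Z\}$, gives $f=\frac12(L_{C_1}+\dots+L_{C_q})$.

The constant term of $f$ is therefore half the total number of $A$-edges in these cycles. As it is not an integer, $\theta=\frac12$ and one of the cycles, say $C$, is odd. Every constraint and every $L_{C_t}$ is nonnegative on $P$, so (3) yields $h+\frac12\ge f\ge\frac12L_C$ on $P$. □

The results of [4] follow at once.

**Corollary 1** (Bonami, Günlük and Linderoth [4, Theorems 2 and 3]) *Let $G$ be any finite simple graph. Every nontrivial, non-dominated CG cut of $P$ is an odd cycle inequality, and hence a 0-½ cut. Every nontrivial 0-½ cut that no other 0-½ cut dominates is also an odd cycle inequality. The CG closure and the 0-½ closure of $P$ both equal*

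$$R:=\{(x,X)\in P\mid L_C(x,X)\ge1\ \text{ for every odd labeled cycle } C\}.$$

*Proof* By Theorem 1, a nontrivial CG cut is the sum of an inequality (2) and an inequality valid for $P$. So it either is that odd cycle inequality or is dominated by it. Since (2) is a 0-½ cut, this proves the first two statements. It also shows that $R$ is contained in the CG closure. The CG closure is contained in the 0-½ closure, which is contained in $R$ by Sect. 1.3. □

### 2.3 Connections to matchings and bidirected graphs

The ingredients of the proof are classical. Keeping only the side of the linearization selected by the sign of an objective coefficient is standard in quadratic 0-1 optimization; see, for example, [11]. Michini [14] uses these sign patterns to study when the cycle relaxation is tight. Removing the integer parts of the multipliers is the usual first reduction for CG cuts [17, Chap. 23].

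The count in Lemma 1 is adapted from a familiar proof of Balinski's theorem [1] that the fractional matching polytope has half-integral vertices. Counts of this kind are also the basic tool of iterative rounding [12].

The closest general result is due to Gerards and Schrijver [10]. They describe by odd cycle inequalities the CG closure of integral systems in which the absolute values of the coefficients in each row sum to at most two; see also Campêlo and Cornuéjols [7]. The constraints of $P$ do not have this form. The subsystem $S$ does, once $X_{ij}$ is replaced by $x_i-X_{ij}$ on each edge whose $A$-pair was kept. One could therefore also quote their theorem and translate its inequalities back. Lemma 1 replaces both that theorem and the translation, since the count only needs two nonzero coefficients per constraint on average.

## 3 Conclusions

We have reproved the odd cycle description of the CG closure of the McCormick relaxation for all simple graphs. Once the unused pair of each edge is discarded, the fractional part of a basic dual solution is half the sum of the functions $L_C$ over a family of disjoint cycles. For a nontrivial cut one of these cycles is odd, and its inequality implies the cut on $P$.

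## References

1. Balinski, M.L.: Integer programming: methods, uses, computation. Manag. Sci. **12**, 253–313 (1965)
2. Barahona, F.: On cuts and matchings in planar graphs. Math. Program. **60**, 53–68 (1993)
3. Barahona, F., Mahjoub, A.R.: On the cut polytope. Math. Program. **36**, 157–173 (1986)
4. Bonami, P., Günlük, O., Linderoth, J.: Globally solving nonconvex quadratic programming problems with box constraints via integer programming methods. Math. Program. Comput. **10**, 333–382 (2018)
5. Boros, E., Crama, Y., Hammer, P.L.: Chvátal cuts and odd cycle inequalities in quadratic 0–1 optimization. SIAM J. Discrete Math. **5**, 163–177 (1992)
6. Burer, S., Letchford, A.N.: On nonconvex quadratic programming with box constraints. SIAM J. Optim. **20**, 1073–1089 (2009)
7. Campêlo, M., Cornuéjols, G.: The Chvátal closure of generalized stable sets in bidirected graphs. Electron. Notes Discrete Math. **35**, 89–95 (2009)
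8. Caprara, A., Fischetti, M.: {0, ½}-Chvátal–Gomory cuts. Math. Program. **74**, 221–235 (1996)
9. De Simone, C.: The cut polytope and the Boolean quadric polytope. Discrete Math. **79**, 71–75 (1989)
10. Gerards, A.M.H., Schrijver, A.: Matrices with the Edmonds–Johnson property. Combinatorica **6**, 365–379 (1986)
11. Hammer, P.L., Hansen, P., Simeone, B.: Roof duality, complementation and persistency in quadratic 0–1 optimization. Math. Program. **28**, 121–155 (1984)
12. Lau, L.C., Ravi, R., Singh, M.: Iterative Methods in Combinatorial Optimization. Cambridge University Press, Cambridge (2011)
13. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: part I—convex underestimating problems. Math. Program. **10**, 147–175 (1976)
14. Michini, C.: Tight cycle relaxations for the cut polytope. Optimization Online, https://optimization-online.org/2016/06/5483/ (2021)
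15. Padberg, M.: Total unimodularity and the Euler-subgraph problem. Oper. Res. Lett. **7**, 173–179 (1988)
16. Padberg, M.: The Boolean quadric polytope: some characteristics, facets and relatives. Math. Program. **45**, 139–172 (1989)
17. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
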